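# FROM PAC TO ε-UNIFORM FIXED-BUDGET PURE EXPLORATION IN TABULAR REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study policy identification from a budget of $B$ episodes when the learner is told neither an accuracy nor a confidence level. An $\varepsilon$-uniform guarantee bounds its failure probability at all accuracies at once. We show that for episodic tabular MDPs with finitely many reward values, *every* PAC algorithm can be converted into a fixed-budget algorithm with such a guarantee. Suppose the PAC algorithm needs $n_\varepsilon$ episodes on an instance at constant confidence. Then the converted algorithm has simple regret above $2\varepsilon$ with probability at most $5\exp(-\tilde\Omega(B/(n_\varepsilon+\kappa/\varepsilon)))$, for all dyadic $\varepsilon$, where $\kappa$ is polynomial in the size of the MDP.

A second algorithm competes with the best PAC algorithm for each instance and accuracy, at the cost of a dimension-dependent prefactor. For returns in $[0,1]$ its additive term is $SAH^2/\varepsilon$, and we show that $SAH/\varepsilon$ is necessary when $H\gtrsim\log S$. The tabular structure is essential: in general the conversion costs an additive $\tilde\Theta(1/\varepsilon^2)$, already for linear MDPs of dimension two.

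## 1 INTRODUCTION

Policy identification in reinforcement learning (RL) has mostly been studied in the fixed-confidence, or PAC, setting. The learner receives $\varepsilon$ and $\delta$ and samples until it can certify an $\varepsilon$-good policy. This setting has a growing collection of instance-dependent bounds (Wagenmaker et al., 2022; Wagenmaker and Jamieson, 2022; Narang et al., 2024).

Kim et al. (2026) began the instance-dependent study of the fixed-budget setting in MDPs. Their algorithm, BREA, receives only the budget, and its guarantee is *$\varepsilon$-uniform*: it controls the tail of the simple regret at many accuracies simultaneously. They design BREA from scratch, arguing that converting a PAC algorithm is difficult and would serve only one prespecified accuracy. Their bounds also suggest that the setting has a price. A sum over steps in the PAC bounds becomes $H$ times a maximum, and their result closest to a PAC bound needs $\varepsilon$ as input. Balagopalan et al. (2026) give a conversion for identifying a unique best arm, where the question of uniformity does not arise.

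This leaves a basic question. **Is controlling the whole tail of the simple regret harder than solving the PAC problem at each accuracy separately?** Running a PAC algorithm at many accuracies does not answer it. The fine runs give policies that are usually excellent but only weakly certified, the coarse runs give mediocre policies with strong certificates, and one policy must be returned. We show that this conflict costs only logarithmic factors and an additive term of order $1/\varepsilon$ in tabular MDPs, and that it can be expensive elsewhere.

**Contributions.** Returns are scaled to $[0,1]$. The first three results concern tabular MDPs with finitely many reward values.

- We give a black-box conversion, **PAC2U** (PAC to Uniform). It turns any PAC bound into an $\varepsilon$-uniform exponential tail, instance by instance. The losses are a constant factor in accuracy, logarithmic factors in the budget, and an additive $\mathrm{poly}/\varepsilon$ term (Theorem 3.3).
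- The conversion rests on a structural theorem. Up to an additive $O(SAH^2/\varepsilon)$, the cost of *comparing* near-optimal policies is at most a universal constant times the cost of *certifying* one (Theorem 3.2).
- One algorithm matches, at every accuracy, the rate of the best PAC algorithm for the instance. This holds up to logarithmic factors, a dimension-dependent prefactor and an additive $SAH^2/\varepsilon$. The additive term is necessary up to a factor $H$ when $H\gtrsim\log S$ (Theorems 3.4 and 3.5).
- For arbitrary environments an additive $1/\varepsilon^2$ suffices, up to logarithmic factors. It is necessary in two-dimensional linear MDPs (Theorem 3.6).

## 2 PRELIMINARIES

**Finite-horizon MDP.** An MDP $M$ has $S$ states, $A$ actions and horizon $H$. Its initial distribution $P_0$, transitions $P_h(\cdot|s,a)$ and reward distributions $R_h(s,a)$ are unknown and unrestricted, except that rewards lie in a known finite set $\mathcal R\subset[0,1]$.

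We call each of these distributions a *node*, and write $m_x$ for the distribution at node $x$. There are $N\le 2SAH$ nodes, each with at most $K:=\max\{S,|\mathcal R|\}$ outcomes. An episode visits $L:=2H$ distinct nodes $x_1,\dots,x_L$ and observes outcomes $o_1,\dots,o_L$.

A *policy* is deterministic and Markov. A *design* $\xi$ is a distribution over policies, which covers stochastic Markov exploration. **We divide all returns by $H$**, so the value $V_M^\pi$ lies in $[0,1]$. Let $\Delta_M(\pi):=\max_{\pi'}V_M^{\pi'}-V^\pi_M$. A policy is *$\varepsilon$-good* if $\Delta_M(\pi)\le\varepsilon$, and *$\varepsilon$-bad* otherwise.

**Fixed budget and fixed confidence.** A fixed-budget algorithm returns a policy $\hat\pi$ after at most $B$ episodes. An algorithm is *$(\varepsilon,\delta)$-PAC* if, on every MDP as above, it stops with an $\varepsilon$-bad policy with probability at most $\delta$. Its *cost* on $M$ is the least $n\ge1$ such that it stops within $n$ episodes with probability at least $3/4$. The best PAC rate on $M$ is

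$$\tau_\varepsilon(M):=\inf_{\delta\le 1/8}\ \inf_{(\varepsilon,\delta)\text{-PAC algorithms}}\frac{\text{cost on }M}{\log(1/\delta)} .$$

The infimum includes algorithms tailored to $M$.

A *base learner* $\mathfrak A(\varepsilon,m)$ is any procedure that returns a policy within $m$ episodes. Let $n_\varepsilon(M)$ be the least $n\ge1$ such that, for all $m\ge n$, its output is $\varepsilon$-good with probability at least $5/8$. Cutting off an $(\varepsilon,1/8)$-PAC algorithm after $m$ episodes gives a base learner. If that algorithm has cost $n$ on $M$, then

$$n_\varepsilon(M)\le n\quad\text{and}\quad\tau_\varepsilon(M)\le n.\tag{1}$$

**Instance-dependent quantities.** Let $w_M^\xi(x)$ be the probability of visiting $x$ under $\xi$ in $M$. The letter $Q$ denotes a reference MDP whose node distributions $q_x$ have full support. Its *reachability* is $W(x):=\max_\pi w_Q^\pi(x)$. The design $\xi_{\rm cov}(Q)$ picks a uniform node $x$ and plays a policy attaining $W(x)$.

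Write $d(p,q)^2:=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$ and $d_x:=d(q_x,m_x)$. Let $D_\xi(Q,M)$ be this squared Hellinger distance between the two laws of the pair (policy, trajectory) under $\xi$. We also use

$$\Phi(Q,M):=\sum_xW(x)d_x^2 .$$

For a policy $\pi$, let $U_x^\pi(o)\in[0,1]$ be $o/H$ at a reward node. At any other node, let it be the value of $\pi$ in $Q$ from the next state $o$. The *influence* of $x$ on $\pi$ is

$$\psi_x^\pi(o):=w_Q^\pi(x)\big(U^\pi_x(o)-\langle q_x,U_x^\pi\rangle\big).$$

Write $|f_x|^2:=\langle q_x,f_x^2\rangle$. For a set $\mathcal P$ of policies, the *comparison variance* is

$$\sigma^2(\mathcal P,\xi):=\max_{\pi,\pi'\in\mathcal P}\sum_x\frac{|\psi_x^\pi-\psi_x^{\pi'}|^2}{w_Q^\xi(x)},\qquad\sigma^2(\mathcal P):=\min_\xi\sigma^2(\mathcal P,\xi),$$

with $0/0=0$. The minimum exists by lower semicontinuity. The quantities $W,\psi,\sigma$ depend only on $Q$.

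Throughout, $B\ge4$, $J:=\lceil\log_2B\rceil$ and $\beta:=NK\log(B+1)$. The letters $c,C$ denote positive universal constants.

## 3 THE PAC2U ALGORITHM

PAC2U holds a tournament among outputs of the base learner. The difficulty is the price of a match. Comparing two policies by rollouts can take $1/\varepsilon^2$ episodes, which may far exceed the instance's PAC cost. We instead compare them through an optimal design computed in a rough model, and prove that this is affordable on every instance.

### 3.1 MODEL ESTIMATION

Given a rule $Q\mapsto\xi(Q)$, Algorithm 1 finds a model that is accurate under the design it prescribes. The *add-one estimate* sets each $q_x(o)$ proportional to one plus the number of observations of $o$ at $x$.

---
**Algorithm 1** FIT$(\xi(\cdot),B)$

1. Let $b=4^R$, where $R$ is the largest integer with $(R+1)4^R\le B$.
2. For $t=1,\dots,b$, form the add-one estimate $Q_t$ from the previous episodes and play $\xi(Q_t)$. Let $\mathcal C_0$ be the list $(Q_1,\dots,Q_b)$.
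3. For $r=1,\dots,R$:
   - Play the average of the designs $\xi(Q)$, $Q\in\mathcal C_{r-1}$, for $b$ episodes. Let $Q'_t$ be the add-one estimate from the first $t-1$ of them.
   - Let $\mathcal C_r$ be the quarter of $\mathcal C_{r-1}$ with the smallest $\sum_tD_{\xi(Q)}(Q,Q_t')$.
4. Return the only element $\hat Q$ of $\mathcal C_R$.
---

**Theorem 3.1.** *For every rule $\xi(\cdot)$, every MDP $M$ and every $u>0$,*

$$\mathbb P\big(D_{\xi(\hat Q)}(\hat Q,M)\ge u\big)\le\exp\Big(J\beta-\frac{Bu}{512J^2}\Big).$$

This tool combines the exploration and refinement phases of Foster et al. (2023) with median elimination (Even-Dar et al., 2006). It is proved in Appendix C.

### 3.2 POLICY COMPARISON

The next theorem is the core of the paper. The ratio $\sigma^2(\mathcal P)/r^2$ is the number of episodes at which value differences within $\mathcal P$ are estimated with standard deviation $r$.

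**Theorem 3.2.** *Let $r\ge\varepsilon>0$. Suppose that every policy in $\mathcal P$ is $r$-good in $M$ and that $L\Phi(Q,M)\le r/1000$. Then*

$$\frac{\sigma^2(\mathcal P)}{r^2}\le64000\Big(\tau_\varepsilon(M)+\frac{LN}{r}\Big).$$

The proof, in Appendix D, uses the fact that a tabular MDP can be perturbed in both directions. If two good policies are hard to compare, one perturbation favors the first and the opposite perturbation favors the second. No policy is good after both, so no policy can be certified.

---
**Algorithm 2** DUEL$(\pi,\pi',m)$, given $Q$

1. Find $\xi^*$ with $\sigma^2(\{\pi,\pi'\},\xi^*)\le2\sigma^2(\{\pi,\pi'\})$. Set $\xi=\frac12(\xi^*+\xi_{\rm cov})$.
2. Play $\xi$ for $m$ episodes. In each, record $Y=\sum_{\ell=1}^L\big(\psi^\pi_{x_\ell}(o_\ell)-\psi^{\pi'}_{x_\ell}(o_\ell)\big)/w_Q^\xi(x_\ell)$.
3. Let $\bar Y$ be the average. Return $\pi$ if $V_Q^\pi-V_Q^{\pi'}+\bar Y\ge0$, and $\pi'$ otherwise.
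---

### 3.3 OVERVIEW OF THE PAC2U ALGORITHM

---
**Algorithm 3** PAC2U$(\mathfrak A,B)$

1. Set $Q\leftarrow$ FIT$(\xi_{\rm cov},\lfloor B/2\rfloor)$.
2. Return TOURNAMENT$(v^*)$, where $v^*\ge0$ is the largest integer with $2^{v^*}\le B/(12J^2)$. If there is none, return any policy.

**function** TOURNAMENT$(v)$

1. List the outputs of $\mathfrak A(2^{-i},2^v)$ for $i=1,\dots,J$.
2. If $v\ge1$, append the outputs of two independent calls to TOURNAMENT$(v-1)$.
3. Make the first policy the incumbent. Each later policy in turn meets the incumbent in a DUEL of $2^v$ episodes, and the winner becomes the incumbent. Return the final incumbent.
---

We now state the main theorem, which is proved in Appendix E.

**Theorem 3.3.** *Let $\kappa:=N^3LK$. For any base learner, Algorithm 3 uses at most $B$ episodes. For every MDP $M$ and every $\varepsilon\in\{2^{-1},2^{-2},\dots\}$,*

$$\mathbb P\big(\Delta_M(\hat\pi)>2\varepsilon\big)\le5\exp\left(-\frac{cB}{J^5\big(n_\varepsilon(M)+\tau_\varepsilon(M)+\kappa/\varepsilon\big)}\right).$$

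By (1), the term $\tau_\varepsilon$ is absorbed when the base learner is PAC.

**Corollary 1.** *Take any family of $(\varepsilon,1/8)$-PAC algorithms, with costs $n(M,\varepsilon)$. There is one algorithm, with $B$ as its only input, such that for every $M$ and every dyadic $\varepsilon$ as above,*

$$\mathbb P\big(\Delta_M(\hat\pi)>2\varepsilon\big)\le5\exp\left(-\frac{cB}{J^5\big(n(M,\varepsilon)+\kappa/\varepsilon\big)}\right).$$

*If $2\varepsilon$ is below the smallest positive value of $\Delta_M$, this also bounds $\mathbb P(\Delta_M(\hat\pi)>0)$. The optimal policy need not be unique.*

**Remark 2.** Take MOCA (Wagenmaker et al., 2022) as the base learner. In the unscaled units and notation of Kim et al. (2026, Remark 6), the resulting $\varepsilon$-uniform complexity is, up to logarithmic factors,

$$H^2\sum_{h,s}\frac1{W_h(s)}\sum_a\Big(\bar\Delta_h(s,a)\vee\frac{\varepsilon}{W_h(s)}\Big)^{-2}+\frac{H^4\sum_h|\mathrm{OPT}_h(\varepsilon)|}{\varepsilon^2}+\frac{\mathrm{poly}(S,A,H)}\varepsilon .$$

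Their Theorem 3.4 has $H\max_h$ in place of $\sum_h$ and takes $\varepsilon$ as input. Neither is needed. This consequence holds for arbitrary rewards in $[0,1]$, because randomized rounding to $\{0,1\}$ preserves every quantity above. The policy-gap bounds of Wagenmaker and Jamieson (2022) and Narang et al. (2024) also become $\varepsilon$-uniform.

**Remark 3.** Outside the base learner, PAC2U never enumerates policies. It uses dynamic programming and, for each duel, a factor-two solution of a convex program over occupancy measures.

### 3.4 DISPENSING WITH THE BASE LEARNER

Corollary 1 competes with one chosen PAC family. At high confidence we can compete with all of them, and with a much smaller additive term.

For $j=0,\dots,J$, let $\mathcal P_j:=\{\pi:\Delta_Q(\pi)\le2^{-j}\}$, and let $\xi_j$ attain $\sigma(\mathcal P_j)$. Let $\xi(Q)$ be the average of $\xi_{\rm cov},\xi_0,\dots,\xi_J$. We make no claim that this rule is efficiently computable.

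**Theorem 3.4.** *Run Algorithm 1 with this rule and return an optimal policy $\hat\pi$ of $\hat Q$. For every MDP $M$ and every $\varepsilon\in(0,1)$,*

$$\mathbb P\big(\Delta_M(\hat\pi)>\varepsilon\big)\le\exp\left(J\beta-\frac{cB}{J^3\big(\tau_\varepsilon(M)+SAH^2/\varepsilon\big)}\right).$$

Thus $\tilde O\big((\tau_\varepsilon(M)+SAH^2/\varepsilon)(\log\frac1\delta+SAHK)\big)$ episodes suffice for all $\varepsilon$ and $\delta$ at once. There is no loss in accuracy, and no power of $S$, $A$ or $H$ multiplies $\tau_\varepsilon\log\frac1\delta$. The additive term is necessary up to one factor of $H$.

**Theorem 3.5.** *Let $S\ge4$, $A\ge2$, $H\ge4\log_2S$, $\{0,1\}\subset\mathcal R$ and $\varepsilon\le1/8$. For every algorithm with budget $B$, even one that knows $\varepsilon$, there is an MDP $M$ with $\tau_\varepsilon(M)\le50/\varepsilon$ and*

$$\mathbb P\big(\Delta_M(\hat\pi)>\varepsilon\big)\ge\tfrac14\exp\Big(-\frac{3200B\varepsilon}{SAH}\Big).$$

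The proofs are in Appendices F and G.

### 3.5 BEYOND TABULAR MDPS

In an arbitrary environment we skip FIT and use a *rollout duel*. Each episode plays $\pi$ or $\pi'$ with equal probability and records twice the return, negated for $\pi'$. The sign of the average decides the duel.

**Theorem 3.6.**

1. *In any episodic environment with returns in $[0,1]$, for any base learner and every dyadic $\varepsilon$ as above, PAC2U with rollout duels satisfies*
$$\mathbb P\big(\Delta_M(\hat\pi)>2\varepsilon\big)\le2\exp\Big(-\frac{cB}{J^5(n_\varepsilon(M)+\varepsilon^{-2})}\Big).$$
2. *Let $k\ge1$ and $k\varepsilon\le1/8$. There is a two-dimensional feature map, with $S=A=2$ and $H=1$, for which one fixed policy is $\varepsilon$-good in every linear MDP. Yet two of these MDPs, $M$ and $M'$, have the following property. Any algorithm with budget $B$ that returns an optimal policy on $M$ with probability at least $1/2$ satisfies*
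$$\mathbb P_{M'}\big(\Delta_{M'}(\hat\pi)>k\varepsilon\big)\ge\tfrac14\exp(-50k^2\varepsilon^2B).$$

In the second part, accuracy $\varepsilon$ requires no samples at all. The ability to succeed at finer accuracies is what forces the rate $\varepsilon^2$. Taking $B=\varepsilon^{-3}$ and $\varepsilon\to0$ shows that Corollary 1 has no analogue for linear MDPs.

## 4 CONCLUSION

In tabular MDPs, $\varepsilon$-uniform guarantees follow from PAC guarantees, because an instance on which a policy can be certified is one on which good policies can be compared. Several questions remain. First, we have not optimized $\kappa$ or the logarithmic factors. Theorem 3.5 concerns the benchmark $\tau_\varepsilon$, and does not show that Corollary 1 needs an additive term. Second, a factor $H$ separates Theorems 3.4 and 3.5. Third, $\tau_\varepsilon$ is not an instance-wise lower bound in the fixed-budget setting, since a learner that certifies nothing can be faster (Zhao et al., 2023). Finally, it would be useful to know which structured classes satisfy Theorem 3.2.

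## A RELATED WORK

**Fixed-budget pure exploration.** Zhao et al. (2023) proved $\varepsilon$-uniform bounds for Sequential Halving, and Kim et al. (2026) brought the notion to MDPs. Li et al. (2026) treat tree search, and Hu et al. (2026) study large deviations of data acquisition in RL. Komiyama et al. (2022) introduced oracle allocations that depend on the final empirical model, which is the role of the rule $\xi(Q)$ here. The closest reduction is that of Balagopalan et al. (2026), which searches over confidence levels and does not compare outputs.

**Instance-dependent PAC RL.** Al-Marjani et al. (2023) proved a lower bound in terms of policy differences by perturbing Gaussian rewards. Narang et al. (2024) showed that unknown transitions add a further cost, and gave an algorithm based on difference estimation. Theorem 3.2 perturbs rewards and transitions together and accounts for their variances. Kone and Jamieson (2026) attain the asymptotically optimal fixed-confidence rate for a unique optimal policy with Gaussian rewards.

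**Techniques.** Designs for differences go back to Soare et al. (2014), and Glynn et al. (2020) design experiments to compare two Markov policies. Our duel statistic is a one-step estimator, as in doubly robust evaluation (Kallus and Uehara, 2020). Tournaments with growing match lengths are due to Feige et al. (1994), and the search over run lengths resembles Hyperband (Li et al., 2018). The first part of Theorem 3.6 is a direct combination of these last two ideas.

## B PROPERTIES OF MDP

Write $\Phi=\Phi(Q,M)$ and $D_\xi=D_\xi(Q,M)$. We use the standard facts $\mathrm{TV}\le1\wedge d$ and $d^2\le\mathrm{KL}$. Note that $\langle q_x,\psi^\pi_x\rangle=0$, and that the values of $\psi_x^\pi$ lie in an interval of length $w^\pi_Q(x)\le W(x)$ containing zero.

Part (i) below is a form of the subadditivity inequality of Jayram (2009).

**Lemma 4.** *For every design $\xi$:*

- *(i) $D_\xi\le8\Phi$.*
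- *(ii) $\mathbb E_Q^\xi\big[1\wedge\sum_\ell d_{x_\ell}^2\big]\le6D_\xi$.*
- *(iii) $\Phi\le12ND_{\xi_{\rm cov}}$.*
- *(iv) $\sum_x\big(\sqrt{w_M^\xi(x)}-\sqrt{w_Q^\xi(x)}\big)^2\le8L\Phi$.*

*Proof.* All expectations are under $Q$ and $\xi$. Let $t_\ell=m_{x_\ell}(o_\ell)/q_{x_\ell}(o_\ell)$ and $\Lambda=t_1\cdots t_L$. Then $D_\xi=2-2\mathbb E\sqrt\Lambda=\mathbb E(1-\sqrt\Lambda)^2$.

(i) For $\lambda,t\ge0$,

$$\frac1{1+\lambda t}-\frac1{1+\lambda}=\frac{\lambda(1-t)}{(1+\lambda)^2}+\frac{\lambda^2(1-t)^2}{(1+\lambda)^2(1+\lambda t)} .$$

The last term is at most $(1-t)^2/(1+t)\le2(1-\sqrt t)^2$. Apply this with $\lambda=t_1\cdots t_{\ell-1}$ and $t=t_\ell$, whose conditional mean is one. Summing over $\ell$ gives $\mathbb E\frac1{1+\Lambda}\le\frac12+2\Phi$. Since $\sqrt\Lambda\ge2-\frac2{1+\Lambda}$, we get $\mathbb E\sqrt\Lambda\ge1-4\Phi$.

(ii) Let $X=1\wedge\sum_\ell d^2_{x_\ell}$. The conditional mean of $\sqrt{t_\ell}$ is $1-d_{x_\ell}^2/2\le e^{-d_{x_\ell}^2/2}$. Hence $\mathbb E[\sqrt\Lambda(1+X/2)]\le1$, which gives $\mathbb E[\sqrt\Lambda X]\le D_\xi$. Now take expectations in $X\le2\sqrt\Lambda X+4(1-\sqrt\Lambda)^2$.

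(iii) We have $X\ge d_x^2/2$ whenever $x$ is visited. Applying (ii) to the policy $\pi_x$ that attains $W(x)$ gives $W(x)d_x^2\le12D_{\pi_x}$. Sum over $x$.

(iv) Apply data processing to each of $x_1,\dots,x_L$, and use (i). $\square$

**Lemma 5.** *For every design $\xi$ and every policy $\pi$,*

$$\sum_x|w_M^\xi(x)-w_Q^\xi(x)|\,(1\wedge d_x)\le14L\Phi,\qquad\Big|V_M^\pi-V_Q^\pi-\sum_x\langle m_x-q_x,\psi_x^\pi\rangle\Big|\le14L\Phi .$$

*Proof.* Use $|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$. By Cauchy–Schwarz and Lemma 4(iv), the first sum is at most $2\sqrt{\Phi\cdot8L\Phi}+8L\Phi\le14L\Phi$.

The simulation lemma states that $V_M^\pi-V_Q^\pi=\sum_xw_M^\pi(x)\langle m_x-q_x,U_x^\pi\rangle$. Each inner product is at most $1\wedge d_x$ in absolute value. Replacing $w^\pi_M$ by $w^\pi_Q$ therefore proves the second bound. $\square$

For a family $f=(f_x)$ with $\langle q_x,f_x\rangle=0$, define

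$$\|f\|_\xi^2:=\sum_xw_Q^\xi(x)|f_x|^2,\qquad\Gamma_\pi(f):=\sum_x\langle q_xf_x,\psi_x^\pi\rangle .$$

We also use the standard change-of-measure inequality (Kaufmann et al., 2016). Suppose an algorithm plays $n$ episodes, and let $\xi$ be the average law of its policies on $M$. For any MDP $M'$ and any event $F$,

$$n\sum_xw_M^\xi(x)\,\mathrm{KL}(m_x\|m'_x)\ge\mathbb P_M(F)\log\frac1{\mathbb P_{M'}(F)}-\log2.\tag{2}$$

## C PROOF OF THEOREM 3.1

The first lemma is a standard online estimation bound (see Foster et al., 2021).

**Lemma 6.** *Play predictable designs $\xi_1,\dots,\xi_b$ with $b\le B$. Let $Q_t$ be the add-one estimate from the first $t-1$ episodes. Then $X:=\sum_tD_{\xi_t}(Q_t,M)$ satisfies $\mathbb Ee^{X/2}\le e^{\beta/2}$.*

*Proof.* Let $\Lambda$ be the product over $t$ of the likelihood ratios of episode $t$ under $Q_t$ and $M$. The square root of the $t$-th factor has conditional mean $1-D_{\xi_t}(Q_t,M)/2$. Thus $\mathbb E[\sqrt\Lambda e^{X/2}]\le1$.

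No node is visited twice in an episode, so $\Lambda$ factors over nodes. Consider a node with $k\le K$ outcomes and $n$ draws, and let $\mu$ be the multinomial coefficient of its counts. The add-one probability of its sequence is $\mu^{-1}\binom{n+k-1}{k-1}^{-1}\ge\mu^{-1}(B+1)^{-K}$. The true probability is at most $\mu^{-1}$. Hence $\Lambda\ge e^{-\beta}$. $\square$

*Proof of Theorem 3.1.* Let $X_0,\dots,X_R$ be the sums of Lemma 6 for the $R+1$ stages. Applying the lemma conditionally gives $\mathbb E\exp(\frac12\sum_rX_r)\le e^{J\beta}$, since $R+1\le J$.

Call $\sqrt{D_{\xi(Q)}(Q,M)}$ the *error* of $Q$. Set

$$a_0=\sqrt{2X_0/b},\qquad e_r=\sqrt{8X_r/b},\qquad a_r=a_{r-1}+2e_r .$$

We claim that at least half of $\mathcal C_r$ has error at most $a_r$. For $r=0$ this is Markov's inequality.

In stage $r$, call $\big(\frac1b\sum_tD_{\xi(Q)}(Q,Q'_t)\big)^{1/2}$ the *score* of $Q$. By the triangle inequality, score and error differ by at most $\big(\frac1b\sum_tD_{\xi(Q)}(Q_t',M)\big)^{1/2}$. The square of this quantity averages to $X_r/b$ over $\mathcal C_{r-1}$. So the difference exceeds $e_r$ for at most one eighth of $\mathcal C_{r-1}$.

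It follows that at least $3/8$ of $\mathcal C_{r-1}$ has score at most $a_{r-1}+e_r$, and hence so does every survivor. At most half of the survivors belong to the exceptional eighth. The others have error at most $a_r$, which proves the claim.

Maximality of $R$ gives $b\ge B/(8(R+1))$. By Cauchy–Schwarz,

$$D_{\xi(\hat Q)}(\hat Q,M)\le a_R^2\le\frac{32(R+1)}b\sum_rX_r\le\frac{256J^2}B\sum_rX_r .$$

Markov's inequality for $\exp(\frac12\sum_rX_r)$ completes the proof. $\square$

## D PROOF OF THEOREM 3.2

The comparison variance is computed in $Q$, while the PAC algorithm runs in $M$. The two MDPs may have different supports, and $M$ may contain routes that are almost absent from $Q$. The next two lemmas handle these issues.

**Lemma 7.** *Suppose $\langle q_x,f_x\rangle=0$. There are distributions $m_x^+$ and $m_x^-$ with*

$$\mathrm{KL}(m_x\|m_x^\pm)\le4|f_x|^2,\qquad\|m_x^\pm-m_x\mp q_xf_x\|_1\le3d_x^2+11|f_x|^2 .$$

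*Proof.* Drop the subscript. Let $g(o)=f(o)$ if $m(o)\le4q(o)$ and $f(o)\in[-\frac14,\frac14]$, and let $g(o)=0$ otherwise. Put $z=g-\langle m,g\rangle$ and $m^\pm=m(1\pm z)$.

The values of $z$ lie in $[-\frac12,\frac12]$, where $-\log(1+z)\le-z+z^2$. Therefore $\mathrm{KL}(m\|m^\pm)\le\langle m,g^2\rangle\le4|f|^2$.

At each outcome, we bound the absolute value of $mg-qf$ as follows.

- If both conditions hold, it is at most $3\sqrt{qf^2}\,|\sqrt m-\sqrt q|$.
- If $m>4q$, it is at most $\sqrt{qf^2}\,|\sqrt m-\sqrt q|$.
- If $f^2>1/16$, it is at most $4qf^2$.

Thus $\|mg-qf\|_1\le3d|f|+4|f|^2$. Since $\langle q,f\rangle=0$, the same bound holds for $|\langle m,g\rangle|$. So $\|mz-qf\|_1\le6d|f|+8|f|^2\le3d^2+11|f|^2$. $\square$

**Lemma 8.** *For any numbers $e(x)\ge0$, there is a design $\zeta$ such that $\mathcal Z:=\{x:w_Q^\zeta(x)<e(x)\}$ satisfies $\sum_{x\in\mathcal Z}w_Q^\pi(x)\le2\sum_xe(x)$ for every policy $\pi$.*

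*Proof.* Let $\zeta$ maximize $\sum_xe(x)\log(w_Q^\zeta(x)+e(x))$, with sums restricted to $e(x)>0$. The derivative toward $\pi$ is nonpositive, so

$$\frac12\sum_{x\in\mathcal Z}w_Q^\pi(x)\le\sum_x\frac{e(x)w_Q^\pi(x)}{w_Q^\zeta(x)+e(x)}\le\sum_x\frac{e(x)w_Q^\zeta(x)}{w_Q^\zeta(x)+e(x)}\le\sum_xe(x).\qquad\square$$

*Proof of Theorem 3.2.* Assume $\sigma:=\sigma(\mathcal P)>0$, and let $\theta=8r/\sigma$. If $LN\theta^2>r/1000$, then $\sigma^2/r^2<64000LN/r$ and we are done. So assume $LN\theta^2\le r/1000$.

Take an $(\varepsilon,\delta)$-PAC algorithm with $\delta\le1/8$ and finite cost $n$ on $M$. Truncate or pad it to exactly $n$ episodes, and let $\xi$ be the average law of its policies on $M$.

*Step 1: a direction that the algorithm barely observes.* Let $e(x)=2\big(\sqrt{w_M^\xi(x)}-\sqrt{w_Q^\xi(x)}\big)^2$. Then $w_M^\xi\le2w_Q^\xi+e$, and $\sum_xe(x)\le16L\Phi$ by Lemma 4(iv). Take $\zeta$ and $\mathcal Z$ from Lemma 8, and set $\xi'=\frac13(\xi+\zeta+\xi_{\rm cov})$. Then

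$$w_M^\xi(x)\le6w_Q^{\xi'}(x)\ \text{ for }x\notin\mathcal Z,\qquad\sum_{x\in\mathcal Z}w_Q^\pi(x)\le32L\Phi\ \text{ for all }\pi.\tag{3}$$

Let $\pi_1,\pi_2\in\mathcal P$ attain $\sigma':=\sigma(\mathcal P,\xi')\ge\sigma$, and define

$$f_x=\frac{\theta\,(\psi_x^{\pi_1}-\psi_x^{\pi_2})}{\sigma'\,w_Q^{\xi'}(x)} .$$

Then $\|f\|_{\xi'}=\theta$ and $\Gamma_{\pi_1}(f)-\Gamma_{\pi_2}(f)=\theta\sigma'\ge8r$. Since $w_Q^{\xi'}\ge W/(3N)$, we also have $\Psi:=\sum_xW(x)|f_x|^2\le3N\theta^2$.

*Step 2: two opposite alternatives.* Define $M^\pm$ by Lemma 7 outside $\mathcal Z$, and by $m_x^\pm=m_x$ on $\mathcal Z$. By (3),

$$\sum_xw_M^\xi(x)\,\mathrm{KL}(m_x\|m_x^\pm)\le24\theta^2.\tag{4}$$

The triangle inequality gives $\Phi(Q,M^\pm)\le2\Phi+8\Psi$. Apply Lemma 5 to $M$ and to $M^\pm$, then Lemma 7 outside $\mathcal Z$, and Cauchy–Schwarz with (3) on $\mathcal Z$. For every policy $\pi$, this yields

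$$\begin{aligned}\big|V_{M^\pm}^\pi-V_M^\pi\mp\Gamma_\pi(f)\big|&\le14L(3\Phi+8\Psi)+(3\Phi+11\Psi)+\sqrt{32L\Phi\Psi}\\&\le48L\Phi+126L\Psi\le r/2 .\end{aligned}$$

*Step 3: no policy is good for both.* Compare any $\pi$ with $\pi_1$ in $M^+$ and with $\pi_2$ in $M^-$. The terms $\Gamma_\pi(f)$ cancel, and $\pi_1,\pi_2$ are $r$-good in $M$. Hence

$$\Delta_{M^+}(\pi)+\Delta_{M^-}(\pi)\ge-2r+8r-2r>2\varepsilon .$$

For each sign, consider the event that the algorithm stops within $n$ episodes with a policy that is $\varepsilon$-bad in $M^\pm$. One of these two events has probability at least $3/8$ under $M$. Its probability under the corresponding alternative is at most $\delta$. By (2) and (4),

$$24n\theta^2\ge\tfrac38\log\tfrac1\delta-\log2\ge\tfrac1{24}\log\tfrac1\delta .$$

Taking the infimum over algorithms gives $\tau_\varepsilon(M)\ge1/(576\theta^2)=\sigma^2/(36864r^2)$. $\square$

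## E PROOF OF THEOREM 3.3

Fix $M$ and $\varepsilon=2^{-i}$. We may assume $i\le J$, since otherwise $1/\varepsilon>B$ and the claimed bounds exceed one. Let $\eta=1/(10J)$ and $G(\pi):=\Delta_M(\pi)+\varepsilon$.

Call a duel *$\rho$-reliable* if, for all $\pi,\pi'$ and $m$, its winner has $G\le(1+\eta)\min\{G(\pi),G(\pi')\}$ with probability at least $1-e^{-m/\rho}$.

**Lemma 9.** *If $NL\Phi\le\eta\varepsilon/1000$, then Algorithm 2 is $\rho$-reliable with $\rho=C\eta^{-2}(\tau_\varepsilon(M)+LN/\varepsilon)$.*

*Proof.* Write $T=\tau_\varepsilon(M)+LN/\varepsilon$ and $r=\max\{G(\pi),G(\pi')\}$. We may assume that $r$ exceeds $1+\eta$ times the minimum. The two values in $M$ then differ by at least $\eta r/2$.

Since $w_Q^\xi\ge W/(2N)$, we have $|Y|\le4NL$. Moreover,

$$\mathbb E_MY=\sum_x\frac{w_M^\xi(x)}{w_Q^\xi(x)}\langle m_x-q_x,\psi_x^\pi-\psi_x^{\pi'}\rangle .$$

Each inner product is at most $2W(x)(1\wedge d_x)$ in absolute value. By the first bound of Lemma 5, replacing the ratios by one changes the sum by at most $56NL\Phi$. By the second bound, $V_Q^\pi-V_Q^{\pi'}+Y$ therefore estimates $V_M^\pi-V_M^{\pi'}$ with bias at most $84NL\Phi\le\eta r/4$.

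Under $Q$ the summands of $Y$ are martingale differences, so $\mathbb E_QY^2\le4\sigma^2(\{\pi,\pi'\})$. Apply $a\le2b+2(\sqrt a-\sqrt b)^2$ to the trajectory probabilities and use Lemma 4(i):

$$\mathbb E_MY^2\le8\sigma^2(\{\pi,\pi'\})+256N^2L^2\Phi\le Cr^2T .$$

The last step is Theorem 3.2, which applies because both policies are $r$-good and $r\ge\varepsilon$.

A wrong decision requires a deviation of $\bar Y$ of at least $\eta r/4$ in a fixed direction. Since $NLr\le r^2T$, Bernstein's inequality bounds its probability by $\exp(-cm\eta^2/T)$. $\square$

**Lemma 10.** *The tournament uses at most $B/2$ episodes. If its duels are $\rho$-reliable and $y:=n_\varepsilon(M)+\rho\log(40(J+1))$, then*

$$\mathbb P\big(\Delta_M(\hat\pi)>2\varepsilon\big)\le2\,(4/5)^{B/(48J^2y)} .$$

*Proof.* A call at level $v$ spends at most $(2J+1)2^v$ episodes outside its two recursive calls. The total is at most $(v^*+1)(2J+1)2^{v^*}\le B/2$.

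The probability bound is trivial if $B<48J^2y$, so assume otherwise. Let $u$ be the least integer with $2^u\ge y$. Then $2^{v^*-u}\ge B/(48J^2y)\ge1$.

For $v\ge u$, let $p_v$ be the probability that TOURNAMENT$(v)$ returns a policy with

$$G>2\varepsilon(1+\eta)^{J+1+2(v-u)} .$$

A duel at level $v$ fails with probability at most $(40(J+1))^{-2^{v-u}}$.

At level $u$, the run $\mathfrak A(\varepsilon,2^u)$ has $G\le2\varepsilon$ with probability at least $5/8$. At most $J+1$ duels follow, so $p_u\le\frac38+\frac1{40}=\frac25$.

At a level $v>u$, the two recursive outputs are independent, and they enter in the last two duels. Hence

$$p_v\le p_{v-1}^2+2\cdot80^{-2^{v-u}} .$$

Induction gives $p_v\le\frac12(4/5)^{2^{v-u}}$. Finally, $(1+\eta)^{3J+1}\le e^{0.4}<3/2$. So at level $v^*$ the threshold on $G$ is at most $3\varepsilon$. $\square$

*Proof of Theorem 3.3.* By Lemma 4(iii) and Theorem 3.1, the hypothesis of Lemma 9 fails with probability at most

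$$1\wedge\exp\Big(J\beta-\frac{cB\varepsilon}{J^3N^2L}\Big).$$

For $a\ge1$ and $z\ge0$ we have $1\wedge e^{a-z}\le3e^{-z/(2a)}$. Since $J\beta\le2J^2NK$, this probability is at most $3\exp(-cB\varepsilon/(J^5\kappa))$.

On the complementary event, condition on $Q$ and apply Lemmas 9 and 10. There $J^2y\le CJ^5(n_\varepsilon+\tau_\varepsilon+LN/\varepsilon)$. Adding the two probabilities proves the theorem. $\square$

*Proof of Theorem 3.6(1).* The rollout statistic is unbiased and lies in $[-2,2]$. A duel can fail only if the two values differ by more than $\eta\varepsilon$. By Hoeffding's inequality, it is $\rho$-reliable with $\rho=8/(\eta\varepsilon)^2$. Lemma 10 uses no structure of the environment, so the bound follows. $\square$

## F PROOF OF THEOREM 3.4

The bound is trivial for $\varepsilon<1/B$, so assume $\varepsilon\ge1/B$. Write $Q=\hat Q$ and $\gamma=(J+2)D_{\xi(Q)}(Q,M)$. Each of $D_{\xi_{\rm cov}},D_{\xi_0},\dots,D_{\xi_J}$ is at most $\gamma$. By Theorem 3.1, it suffices to prove the deterministic implication

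$$\Delta_M(\hat\pi)>\varepsilon\ \Longrightarrow\ \gamma\ge\frac c{\tau_\varepsilon(M)+LN/\varepsilon}.\tag{5}$$

This is immediate if $LN\gamma\ge10^{-5}\varepsilon$. Otherwise, Lemma 4(iii) gives $L\Phi\le\varepsilon/1000$.

We first represent $M-Q$ by a direction $f$.

- If $d_x^2\le1/L$, let $f_x=2\sqrt{m_x/q_x}-2+d_x^2$. This is centered under $q_x$, and $|f_x|^2\le4d_x^2$. Also $m_x-q_x-q_xf_x=(\sqrt{m_x}-\sqrt{q_x})^2-q_xd_x^2$ has $\ell_1$-norm at most $2d_x^2$.
- Otherwise, let $f_x=0$. In this case $\|m_x-q_x\|_1\le2d_x\le2Ld_x^2$.

Lemma 5 now gives $|V_M^\pi-V_Q^\pi-\Gamma_\pi(f)|\le16L\Phi\le\varepsilon/8$ for every $\pi$. Along an episode, nodes of the first kind contribute at most one to $\sum_\ell d_{x_\ell}^2$. So Lemma 4(ii) gives $\|f\|_{\xi_j}^2\le24\gamma$ for every $j$.

Let $\pi^*$ be optimal in $M$. Choose $r_0=2^{-j}$ with $r_0/2<\max\{\varepsilon,\Delta_Q(\pi^*)\}\le r_0$. Then $0\le j\le J$, and both $\pi^*$ and $\hat\pi$ lie in $\mathcal P_j$. Put $s=\sqrt{24\gamma}\,\sigma(\mathcal P_j)$. By Cauchy–Schwarz, all $\pi,\pi'\in\mathcal P_j$ satisfy

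$$\big|(V_M^\pi-V_M^{\pi'})-(V_Q^\pi-V_Q^{\pi'})\big|\le s+r_0/4.\tag{6}$$

For the pair $(\pi^*,\hat\pi)$, the left side equals $\Delta_M(\hat\pi)+\Delta_Q(\pi^*)>r_0/2$. Hence $s>r_0/4$. For the pair $(\pi^*,\pi')$, inequality (6) then gives $\Delta_M(\pi')\le r_0+s+r_0/4\le6s$.

Thus Theorem 3.2 applies to $\mathcal P_j$ with $r=6s\ge\varepsilon$, and

$$\frac1{864\gamma}=\frac{\sigma^2(\mathcal P_j)}{36s^2}\le64000\Big(\tau_\varepsilon(M)+\frac{LN}\varepsilon\Big).$$

This proves (5). The theorem follows because $LN\le4SAH^2$. $\square$

## G LOWER BOUNDS

*Proof of Theorem 3.5.* We use the usual construction with a waiting state and a tree. Let $u=\lfloor\log_2(S/4)\rfloor$. Take a waiting state, a binary tree of depth $u$, and two absorbing states called good and bad. These number at most $S$. The reward is zero in the bad state and one elsewhere.

Episodes start in the waiting state. Before step $\lfloor H/4\rfloor$, action 1 stays there and the other actions move to the root. At that step, every action moves to the root. Inside the tree, action 1 moves left and the others move right. A leaf is reached by step $H/2$.

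An *exit* is a reachable triple (step, leaf, action). It leads to the bad state with some probability and to the good state otherwise. Every policy uses exactly one exit, and the number of exits is $E=\lfloor H/4\rfloor2^uA\ge\max\{4,SAH/64\}$.

In $M_0$ every exit leads to the bad state with probability $4\varepsilon$. In $M_i$ this probability is lowered to $\varepsilon/2$ at exit $i$. A policy $\pi_i$ using exit $i$ then has value at least $1-\varepsilon/2$. Policies using other exits have value at most $1-2\varepsilon$, so they are $\varepsilon$-bad.

To bound $\tau_\varepsilon(M_i)$, play $\pi_i$ for $n=\lceil100/\varepsilon\rceil$ episodes. Return it if the average of one minus the return is at most $3\varepsilon/4$. Otherwise run any $(\varepsilon,1/16)$-PAC algorithm. Two multiplicative Chernoff bounds apply.

- In any MDP where $\pi_i$ is $\varepsilon$-bad, the mean of that average exceeds $\varepsilon$. So $\pi_i$ is accepted with probability at most $e^{-n\varepsilon/32}\le1/16$.
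- In $M_i$ it is rejected with probability at most $e^{-n\varepsilon/24}\le1/4$.

Hence $\tau_\varepsilon(M_i)\le n/\log8\le50/\varepsilon$.

Now run the fixed-budget algorithm on $M_0$. Fewer than $E/3$ exits are used more than $3B/E$ times in expectation, and at most one exit is used by $\hat\pi$ with probability above $1/2$. Choose an exit $i$ with neither property. For the pair $(M_0,M_i)$, the left side of (2) is at most $(3B/E)\cdot4\varepsilon\log8\le25B\varepsilon/E$. Let $F$ be the event that $\hat\pi$ avoids exit $i$. Then (2) gives $\mathbb P_{M_i}(F)\ge\frac14e^{-50B\varepsilon/E}$. $\square$

*Proof of Theorem 3.6(2).* Let

$$\phi(s_1,1)=(1,0),\qquad\phi(s_1,2)=(0,1),\qquad\phi(s_2,1)=\phi(s_2,2)=\tfrac12\big(1,-(1-\varepsilon)\big).$$

A linear MDP has mean rewards $\langle\phi,\theta\rangle\in[0,1]$. At $s_2$ this forces $\theta_1\ge(1-\varepsilon)\theta_2$. So $\theta_2-\theta_1\le\varepsilon$, and always playing action 1 is $\varepsilon$-good.

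Let $M$ and $M'$ start in $s_1$, have Bernoulli rewards, and share $\theta_1=(1-\varepsilon)/2$. Set $\theta_2=1/2$ in $M$ and $\theta_2=\theta_1-2k\varepsilon$ in $M'$. Both are valid linear MDPs. At $s_1$, action 2 is the only optimal action in $M$, and it has regret $2k\varepsilon$ in $M'$.

The two means of action 2 differ by some $z\le2.5k\varepsilon\le5/16$. The KL divergence per episode is therefore at most $-\frac12\log(1-4z^2)\le4z^2\le25k^2\varepsilon^2$. Applying (2) to the event that $\hat\pi$ plays action 2 at $s_1$ proves the claim. $\square$
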